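\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Approximation Rates and Saturation for ReLU CNNs\\ with One Fixed Filter in Korobov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies single-channel ReLU convolutional neural networks (CNNs) in which one prescribed filter is repeated in all $L$ layers, so that only the biases and output weights are free. Apart from filters that disconnect the network, every filter is universal, and its sign pattern places it in one of two classes. If the signs are neither constant nor alternating, Korobov functions of any order $r$ are approximated at the rate $L^{-3r}$ up to logarithmic factors, and this exponent cannot be improved by training all the filters. If the signs are constant or alternating, the network saturates: the error has exact order $L^{-4}$ for every sufficiently smooth nonzero Korobov function. The proofs combine a simulation of register programs by means of the biases, a compressed table of sparse grid coefficients, and a subtraction-free construction of plane waves.
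\end{abstract}

\section{Introduction}
Convolutional neural networks (CNNs) replace the dense matrices of a deep network by convolutions with short filters. Zhou \cite{Zhou2020b} proved that they are universal even with a single channel and no fully connected layer. His proof factors a long filter, chosen for the target function, into many short ones. Such factorizations underlie much of the subsequent approximation theory of CNNs.

For Korobov functions, which have mixed derivatives of order $r$ in each variable, the exponent of the approximation rate is independent of the dimension. Mao and Zhou \cite{MaoZhou2022} treated $r=2$. Li and Zhang \cite{LiZhang2025a} reached every order, obtaining the $L_p$ error $O(N^{-r}(\log N)^{(r+1)(d-1)})$ with depth $O(N\log N)$. For fully connected networks, bit extraction doubles the exponent \cite{LiZhang2025b,YangFan2026}. By means of the downsampling construction of \cite{Zhou2020a}, Yang and Fan \cite{YangFan2026} deduced the rate $L^{-2r}$, up to logarithms, for CNNs of depth $L$.

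In these works each layer has its own specially designed filter. The construction in \cite{LiZhang2025a}, however, also leans on a second resource. Its biases vary freely with the position and are used to erase and rearrange entries. This suggests asking how much the filters matter. \emph{If one filter is prescribed and repeated in every layer, for which filters do higher order rates survive?} We have not found this question in the literature, and we answer it for all filters.

Let $\sigma(t)=\max(t,0)$ and $s\ge1$. For $\bm w=(w_0,\dots,w_s)$ and $\bm y\in\mathbb R^n$, the convolution $\bm w*\bm y\in\mathbb R^{n+s}$ has entries $(\bm w*\bm y)_i=\sum_{k=0}^sw_ky_{i-k}$, where $y_j=0$ for $j\notin\{1,\dots,n\}$.

\begin{definition}\label{def:cnn}
As in \cite{LiZhang2025a}, $\mathcal H_L^{s,d}$ is the set of functions $\bm x\mapsto\bm c\cdot\bm h_L(\bm x)$ on $\mathbb R^d$, where
\[
\bm h_0(\bm x)=\bm x,\qquad \bm h_\ell(\bm x)=\sigma\big(\bm w_\ell*\bm h_{\ell-1}(\bm x)+\bm b_\ell\big),\quad 1\le \ell\le L,
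\]
with $\bm w_\ell\in\mathbb R^{s+1}$, $\bm b_\ell\in\mathbb R^{d+\ell s}$ and $\bm c\in\mathbb R^{d+Ls}$. We write $\mathcal H_L(\bm w)$ for the subset in which $\bm w_1=\dots=\bm w_L=\bm w$.
\end{definition}

\begin{definition}[Korobov space]
Let $\Omega=[0,1]^d$, $r\in\mathbb N_+$ and $1\le p\le\infty$. The space $K_p^r(\Omega)$ consists of the functions that vanish on $\partial\Omega$ and have finite norm
$\|f\|_{r,p}:=\max_{|\bm\alpha|_\infty\le r}\|D^{\bm\alpha}f\|_{L_p(\Omega)}$. We put
\[
E_L(f;\bm w)_p:=\inf_{F\in\mathcal H_L(\bm w)}\|f-F\|_{L_p(\Omega)}.
\]
\end{definition}

\begin{definition}\label{def:filter}
Let $S=\{k:w_k\ne0\}$. The filter $\bm w$ is \emph{connected} if the differences of elements of $S$ generate $\mathbb Z$. It is \emph{balanced} if there are $\epsilon,\eta\in\{-1,1\}$ such that
\begin{equation}\label{eq:balanced}
\epsilon\,\eta^k w_k\ge0,\qquad 0\le k\le s.
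\end{equation}
Otherwise it is \emph{frustrated}.
\end{definition}

The last two terms are borrowed from the theory of signed graphs (cf.~\cite{Harary1953}). Connectedness is necessary for universality when $d\ge2$. Without it, no neuron depends on both $x_1$ and $x_2$, so that $\partial_1\partial_2F=0$ for all $F\in\mathcal H_L(\bm w)$. The connected filters are classified by the following two theorems, which are proved in Section \ref{sec:proof}.

\begin{theorem}\label{thm:frustrated}
Let $\bm w$ be connected and frustrated, let $d,r\in\mathbb N_+$ and let $1\le p\le\infty$. There are $c,C>0$, depending only on $\bm w,d,r,p$, such that for all $L\ge2$,
\[
c\,L^{-3r}(\log L)^{-r}\le\sup_{f\in K^r_p(\Omega),\ \|f\|_{r,p}\le1}E_L(f;\bm w)_p\le C\,L^{-3r}(\log L)^{(r+1)(d-1)}.
\]
The lower bound remains true when $\mathcal H_L(\bm w)$ is replaced by $\mathcal H_L^{s,d}$.
\end{theorem}

\begin{theorem}\label{thm:balanced}
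Let $\bm w$ be connected and balanced, and let $1\le p\le\infty$.
\begin{itemize}
\item[\rm(a)] The union of the sets $\mathcal H_L(\bm w)$ is dense in $C(\Omega)$.
\item[\rm(b)] If $r\ge4d^2+4$, or if $d=1$ and $r\ge2$, then $E_L(f;\bm w)_p\le C\|f\|_{r,p}L^{-4}$ for all $f\in K_p^r(\Omega)$, where $C$ depends only on $\bm w,d,r$.
\item[\rm(c)] Every nonzero $f\in K_p^2(\Omega)$ satisfies $\liminf_{L\to\infty}L^4E_L(f;\bm w)_p>0$.
\end{itemize}
\end{theorem}

For example, all two-tap filters, the smoothing filter $(1,2,1)$ and the discrete Laplacian $(1,-2,1)$ are balanced. The four-tap Daubechies filter is frustrated, and so is $(1,1,-\varepsilon)$ for every $\varepsilon>0$. Of the $2^{s+1}$ sign patterns without zeros, exactly four saturate. With any filter having one of the other patterns, the error order of \cite{LiZhang2025a} is reached at depth $O(N^{1/3})$ instead of $O(N\log N)$.

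\begin{remark}\label{rem:trained}
The proof of Theorem \ref{thm:balanced}(c) allows different filters in different layers, provided that they satisfy \eqref{eq:balanced} with common signs. Hence $L^{-4}$ is also the exact saturation order of CNNs with trainable nonnegative filters. In particular, the rates of \cite{LiZhang2025a} with $r>4$ cannot be obtained without negative taps.
\end{remark}

The closest work on frozen weights known to us is that of Williams et al.~\cite{Williams2024}. They prove universality of wide fully connected networks with random weights, using trained biases to switch neurons off. That argument selects suitable weights from a large random supply, whereas only $s+1$ numbers are available here. Networks with nonnegative weights are known not to be universal \cite{Wang2022,Bakaev2025}. This is consistent with Theorem \ref{thm:balanced}(a), since our output weights may have either sign.

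Section \ref{sec:prelim} treats quantized sparse grid expansions and shows that a fixed filter can execute simple programs. Section \ref{sec:blocks} constructs programs for plane waves and for table look-up. The two theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conclusion} lists what remains open. Three auxiliary proofs are deferred to the appendix.

\section{Preliminaries and notation}\label{sec:prelim}
We use the following conventions.
\begin{itemize}
\item Vectors and multi-indices are in boldface, $\odot$ is the entrywise product, $2^{\bm l}=(2^{l_1},\dots,2^{l_d})$, and $\mathbb N=\mathbb N_+\cup\{0\}$.
\item The $i$-th entry $h_{\ell,i}$ of $\bm h_\ell$ is the neuron at position $i$ of layer $\ell$.
\item Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $\bm w,d,r,p$.
\end{itemize}

\subsection{Quantization on Sparse Grids}
We work with a discontinuous piecewise polynomial version of the sparse grid expansion (cf.~\cite{BungartzGriebel2004}). For $\bm l\in\mathbb N^d$ and $\bm x\in[0,1)^d$, let $\bm i_{\bm l}(\bm x)=\lfloor2^{\bm l}\odot\bm x\rfloor$ be the index of the cell of level $\bm l$ that contains $\bm x$. The next lemma is proved in the appendix.

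\begin{lemma}\label{lem:quant}
Let $\|f\|_{r,p}\le1$ and $n\in\mathbb N_+$. There are integers $m_{\bm l,\bm i,\bm\alpha}$ with $|m_{\bm l,\bm i,\bm\alpha}|\le2^{Cn}$ such that
\begin{equation}\label{eq:g}
g(\bm x)=\sum_{|\bm l|_1\le n}2^{|\bm l|_1-(r+1)n}\sum_{|\bm\alpha|_\infty<r}m_{\bm l,\bm i_{\bm l}(\bm x),\bm\alpha}\,\big(2^{\bm l}\odot\bm x-\bm i_{\bm l}(\bm x)\big)^{\bm\alpha}
\end{equation}
satisfies $\|f-g\|_{L_p(\Omega)}\le C2^{-rn}n^{d-1}$, and such that for each $\bm l$,
\begin{equation}\label{eq:bits}
\sum_{\bm i,\bm\alpha}\log_2\big(2+|m_{\bm l,\bm i,\bm\alpha}|\big)\le C\,2^{|\bm l|_1}(n-|\bm l|_1+1).
\end{equation}
\end{lemma}

\subsection{Representing Register Programs by Deep CNNs}

\begin{definition}
A \emph{plain program} acts on real registers $u_j$, $j\in\mathbb Z$, in a finite sequence of rounds of two kinds.
\begin{itemize}
\item A \emph{transfer round} replaces all $u_j$ simultaneously by $a_ju_j+a_j'u_{j\pm1}$. Here $a_j,a_j'\in\{0,1\}$, and the sign is the same for all $j$.
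\item A \emph{local round} adds an arbitrary constant $b_j$ to each $u_j$, or applies one of the maps $u\mapsto2u$, $u\mapsto u/2$, $u\mapsto\sigma(u)$ to a chosen set of registers.
\end{itemize}
A \emph{signed program} with parameter $\theta>0$ may also use the map $u\mapsto-\theta u$ in a local round. Each program works within a finite interval of registers, whose length is its \emph{width}. Registers that carry no input start at zero.
\end{definition}

Two facts will be used without further comment. First, programs on disjoint intervals can be run in parallel at the cost of a constant factor in the number of rounds, by cycling through the finitely many types of round. Second, values in an interval of length $W$ can be moved to any other positions in that interval, \emph{in the same order}, in $O(W)$ rounds. To do so, move those that must go right at unit speed, and then those that must go left.

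\begin{lemma}\label{lem:sim}
Let $\bm w$ be connected. There is an invertible matrix $A$, depending only on $\bm w$ and $d$, with the following property. Start a plain program of $T$ rounds with $A\bm x$ in registers $1,\dots,d$. Then, for every $L\ge C(T+1)$, each affine combination of the final registers agrees on $\Omega$ with a function in $\mathcal H_L(\bm w)$. If $\bm w$ is frustrated, there is $\theta=\theta(\bm w)>0$ for which the same holds for signed programs.
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} We allow neurons at all positions $i\in\mathbb Z$. Those outside $1\le i\le d+\ell s$ do not depend on $\bm x$, so their contributions can be absorbed into the biases of the others. After translating each layer and discarding zero taps at both ends, we may assume $w_0w_s\ne0$. Multiplying $h_{\ell,i}$ by $\lambda_1^\ell\lambda_2^i$, where $\lambda_1,\lambda_2>0$, replaces $w_k$ by $\lambda_1\lambda_2^kw_k$ and rescales the input coordinates. We absorb this rescaling into $A$ and assume $|w_0|=|w_s|=1$.

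Since $\Omega$ is compact, the bias can switch a neuron \emph{off}, making it zero on $\Omega$, or \emph{on}, making its ReLU act as the identity. Neurons that are not mentioned are off. Values of neurons are recorded up to additive constants, which later biases can cancel.

A \emph{route} is a sequence $k_1,\dots,k_m$ in $S$. It has length $m$, displacement $\sum_t k_t$ and weight $\prod_t w_{k_t}$. A signal at position $i$ follows the route if we switch on the positions $i+k_1$, $i+k_1+k_2,\dots$ in successive layers. This multiplies it by the weight. Signals that stay more than $s$ apart do not interact.

\emph{Step 2: routes of opposite sign.} Define homomorphisms $\Phi:\mathbb Z^S\to\mathbb Z^2$ and $\chi:\mathbb Z^S\to\{\pm1\}$ on the basis vectors by $\Phi(\bm e_k)=(1,k)$ and $\chi(\bm e_k)=\operatorname{sgn}w_k$. By connectedness $\Phi$ is onto. If $\chi$ is trivial on $\ker\Phi$, then it factors through $\mathbb Z^2$, which gives \eqref{eq:balanced}. For frustrated $\bm w$ there is therefore $\bm n\in\ker\Phi$ with $\chi(\bm n)=-1$. The positive and negative parts of $\bm n$, read as multiplicities of steps, give two routes of equal length and equal displacement whose weights have opposite signs. Call these weights $\pi_+>0>\pi_-$, and put $\theta=-\pi_-/\pi_+$.

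Fix an even integer $\Gamma\ge s+6$. In the frustrated case, require also that $\Gamma-2$ is at least the length of these two routes. Signals spaced by $\Gamma s$ can follow arbitrary routes of a common length at most $\Gamma-2$ without interacting. We say that a layer \emph{stores} $(u_j)$ if, for some $i_0\in\mathbb Z$ and $\lambda>0$, the neuron at $i_0+\Gamma sj$ has value $\lambda u_j$ for each $j$, and all other neurons are off.

\emph{Step 3: separating the inputs.} Since $S$ contains $0$ and generates $\mathbb Z/s\mathbb Z$, for each $1\le j\le d$ there is a route of length $s$ with displacement $\Delta_j\equiv-j\pmod s$. As $0\le\Delta_j\le s^2$, the integers $t_j=\Gamma j-(j+\Delta_j)/s$ satisfy $1\le t_1<\dots<t_d$. In layer $\ell\le t_d$, switch on the positions
\[
p_j(\ell)=j+s\min(\ell,t_j),\qquad 1\le j\le d.
\]
If $\ell\le t_j$, the $j$-th of these neurons receives signal $j$ with weight $w_s$, and no signal of smaller index. If $\ell>t_j$, it receives only signal $j$, with weight $w_0$, because signal $j-1$ is more than $s$ positions to its left. Each layer thus applies an invertible triangular matrix. Finally, send signal $j$ along its route, which ends at $j+st_j+\Delta_j=\Gamma sj$. During these $s$ layers the gaps are at least $\Gamma s-s^2>s$. The resulting layer stores $A\bm x$ for an invertible $A$.

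\emph{Step 4: transfer rounds.} We use $\Gamma$ layers. In the $t$-th of them, $1\le t<\Gamma$, switch on position $i_0+\Gamma sj$ if $a_j=1$, and position $i_0+\Gamma s(j-1)+st$ if $a_j'=1$. In the last one, switch on all positions $i_0+\Gamma sj$. These positions are congruent modulo $s$, so only the taps $w_0$ and $w_s$ act. The stationary and the moving signals meet only in the last layer, where position $i_0+\Gamma sj$ receives
\[
\lambda\big(a_jw_0^\Gamma u_j+a_j'w_s^\Gamma u_{j-1}\big)=\lambda(a_ju_j+a_j'u_{j-1}).
\]
For the other sign, compute $a'_{j-1}u_j+a_{j-1}u_{j-1}$ in register $j$ in this way, and then replace $i_0$ by $i_0+\Gamma s$.

\emph{Step 5: local rounds.} Adding constants needs no layer. To apply $\sigma$, send all signals along $(0,0)$, and choose the second bias of each selected register so that the preactivation is exactly $\lambda u_j$. To double, send all signals along $(0,s,0,s)$, which has weight $1$. For a selected register, also switch on the neuron at offset $s$ in the first of these four layers. The next neuron then receives $2w_0w_s\lambda u_j$ instead of $w_0w_s\lambda u_j$. To halve some registers, double all the others and replace $\lambda$ by $2\lambda$. To multiply some registers by $-\theta$, send them along the route of weight $\pi_-$, send the others along the route of weight $\pi_+$, and replace $\lambda$ by $\pi_+\lambda$.

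\emph{Step 6: output.} Extend the network to depth $L$ by at least two layers along $(0,\dots,0)$. In the original indexing these layers use the tap $\min S<s$. The last neuron of layer $L$ therefore has constant input, and we may set it equal to $1$. The vector $\bm c$ can now form any affine combination of the registers.
\end{proof}

From now on, signed programs use $\theta=\theta(\bm w)$. The next lemma lets a program use the whole area of the network.

\begin{lemma}\label{lem:sum}
Suppose that each of $g_1,\dots,g_J:\mathbb R\to\mathbb R$ is computed within one register by $O(1)$ local rounds. For every $W\in\mathbb N_+$, the function $\sum_kg_k$ is computed by a program of width $O(W)$ with $O(W+J/W)$ rounds. This program is plain if those for the $g_k$ are plain.
\end{lemma}
\begin{proof}
Take $W$ consecutive triples of registers, and copy the input into the first register of each triple in $O(W)$ rounds. Assign at most $\lceil J/W\rceil$ functions to each triple. For each of them in turn, the triple copies the input into its second register, applies the function, and adds the result to its third register. The third registers are then summed in $O(W)$ rounds.
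\end{proof}

\section{Approximating Plane Waves and Reading Tables by CNNs}\label{sec:blocks}
We begin with plain programs, which are available for every connected filter. They cannot subtract, and we have no way of exchanging two of their registers, so all cancellation is left to the output weights. The first lemma is proved in the appendix.

\begin{lemma}\label{lem:convex}
Let $g\in C^1[a,b]$ satisfy $0\le g'\le R$ with $R\ge1$, and let $g'(t)-t$ be nondecreasing. For integers $1\le W\le T$, a plain program of width $O(W)$ with $O(T+\log R)$ rounds computes a function $\tilde g\ge g(a)$ such that $|\tilde g-g|\le4R^2(WT)^{-2}$ on $[a,b]$.
\end{lemma}

\begin{lemma}\label{lem:horner}
Fix $E\in\mathbb N$, and let registers $0,\dots,E$ hold the coefficients of $V(t)=\sum_{k=0}^Eu_kt^k$. A plain program of width $M+E+1$ with $O((E+1)^2M)$ rounds places $V(1),\dots,V(M)$ in consecutive registers.
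\end{lemma}
\begin{proof}
Horner's scheme performs $u_k\leftarrow u_k+u_{k+1}$ for $k=E-1,E-2,\dots,i$, successively for $i=0,\dots,E-1$. It replaces the coefficients of $V(t)$ by those of $V(t+1)$. Follow it by the round $u_k\leftarrow u_{k+1}$, $-M\le k<0$, and repeat the whole procedure $M$ times. Registers $-M,\dots,-1$ then hold the required values.
\end{proof}

To multiply, we use the classical representation of a homogeneous polynomial by powers of linear forms. Kronecker's substitution provides forms that Lemma \ref{lem:horner} can evaluate.

\begin{lemma}\label{lem:wave}
Let $\Lambda\ge1$, let $\bm\zeta\in\mathbb R^d$ satisfy $|\bm\zeta|_\infty\le\Lambda$, and let $1\le W\le T$ be integers. There is a plain program of width $O(W)$ with $O(T)$ rounds such that, for all inputs $\bm z\in[-1,1]^d$, a fixed complex linear combination of its final registers differs from $e^{\mathrm i\bm\zeta\cdot\bm z}$ by at most $C\Lambda^{2d}(WT)^{-2}$.
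\end{lemma}
\begin{proof}
Put $v_0=1$ and, for $1\le i\le d$,
\[
v_{3i-2}=(z_i+3)^2,\qquad v_{3i-1}=v_{3i-2}+\Lambda^{-2}\cos\zeta_iz_i,\qquad v_{3i}=v_{3i-2}+\Lambda^{-2}\sin\zeta_iz_i.
\]
As functions of $z_i\in[-1,1]$, these have values in $[3,17]$, first derivatives in $[3,9]$, and second derivatives at least $1$. Moreover,
\begin{equation}\label{eq:wave}
\Lambda^{-2d}e^{\mathrm i\bm\zeta\cdot\bm z}=v_0\prod_{i=1}^d\big[(v_{3i-1}-v_{3i-2})+\mathrm i(v_{3i}-v_{3i-2})\big].
\end{equation}
Let $V(t)=\sum_{k=0}^{3d}v_kt^{(d+2)^k}$ and $M=(d+1)(d+2)^{3d}+1$. By uniqueness of expansions in base $d+2$, distinct monomials of degree $d+1$ in $\bm v$ multiply distinct powers of $t$ in $V(t)^{d+1}$. The degree in $t$ is less than $M$. By Lagrange interpolation, the right side of \eqref{eq:wave} therefore equals $\sum_{t=1}^Mc_tV(t)^{d+1}$, with $c_t\in\mathbb C$ depending only on $d$.

Make three adjacent copies of each $z_i$, spread them out, and apply Lemma \ref{lem:convex} in parallel. This gives $\tilde v_1,\dots,\tilde v_{3d}\in[3,C]$, in this order, with $|\tilde v_k-v_k|\le C(WT)^{-2}$. Place $1$ and these values in the registers indexed by their exponents, with zeros in between. Lemma \ref{lem:horner} then gives $\tilde V(1),\dots,\tilde V(M)\in[1,C]$ with $|\tilde V(t)-V(t)|\le C(WT)^{-2}$. Finally, apply Lemma \ref{lem:convex} with $g(u)=u^{d+1}$ on $[1,C]$ to each of these values. The results approximate $V(t)^{d+1}$ within $C(WT)^{-2}$, and we combine them with the weights $\Lambda^{2d}c_t$.
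\end{proof}

We turn to signed programs. A \emph{circuit of size $P$} is a list of $P$ real quantities, some of which are declared outputs. Each quantity is an input, is the constant $1$, or is obtained from earlier ones as $z+z'$, $-z$, $z/2$ or $\sigma(z)$. A circuit is $2^P$-Lipschitz in the maximum norm, and inputs bounded by $B\ge1$ give outputs bounded by $2^PB$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:circuit}
Given a circuit of size $P$ and an integer $Q\ge P$, a signed program of width $O(P)$ with $O(Q^4)$ rounds computes its outputs, in any prescribed order, with error at most $2^{-Q}$ for all inputs bounded by $2^Q$.
\end{lemma}

The error arises because $\theta$ may be transcendental, so that subtraction is only approximate. We can afford Lemma \ref{lem:circuit} for circuits of polylogarithmic size in $L$, but not for reading long words from memory. For that purpose we adapt the bit extraction technique \cite{BMM1998,Yarotsky2018} so that only two-valued signals are subtracted, which can be done exactly.

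\begin{lemma}\label{lem:table}
Let $\tau_0,\dots,\tau_{M-1}\in[0,1)\cap2^{-q}\mathbb Z$, let $T\ge q\ge1$ be integers, and put $B=\lfloor T/q\rfloor$. There is a signed program of width $O(1+Mq/T^2)$ with $O(T+Mq/T^2)$ rounds, two inputs and one output, with the following properties. If the inputs are within $1/8$ of integers $\nu\ge0$ and $0\le\kappa<B$ with $\nu B+\kappa<M$, the output is exactly $\tau_{\nu B+\kappa}$. For arbitrary inputs, the output lies in $[-T,T]$.
\end{lemma}
\begin{proof}
Local rounds can compute
\[
-\theta\,\sigma\big(-\theta(u-b)\big)+\theta^2b=\theta^2\min(u,b).
\]
Fix $k_0\in\mathbb N$ with $\theta^22^{k_0}\ge16\max(1,1/\theta)$, and put
\[
G_{a,\gamma}(u)=\min\big(\theta^22^{k_0}\sigma(u-a),\gamma\big)\quad(\gamma\ge0),\qquad
G_{a,\gamma}=-\theta\,G_{a,|\gamma|/\theta}\quad(\gamma<0).
\]
Each $G_{a,\gamma}$ takes $O(1)$ local rounds. For $|\gamma|\le2$, it equals $0$ if $u\le a-1/8$, equals $\gamma$ if $u\ge a+1/8$, and is everywhere bounded by $|\gamma|$.

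Let $z_{\nu,0},\dots,z_{\nu,Bq-1}$ be the concatenated binary digits of $\tau_{\nu B},\dots,\tau_{\nu B+B-1}$, where missing entries are zero. Put $Z_\nu=\sum_tz_{\nu,t}4^{-t}\in[0,4/3]$. There are $J=\lceil M/B\rceil\le1+2Mq/T$ such words. If $|\tilde\nu-\nu|\le1/8$, then
\[
Z_\nu=Z_0+\sum_{\mu=1}^{J-1}G_{\mu-1/2,\,Z_\mu-Z_{\mu-1}}(\tilde\nu).
\]
Lemma \ref{lem:sum} with $W=\lceil J/T\rceil$ computes this sum within the stated bounds. Meanwhile, the second input $\tilde\kappa$ waits to the right.

Now place $Z=Z_\nu$, $u=\tilde\kappa$ and $y=0$ in the first, third and fifth of five consecutive registers. The other two serve as scratch space. For $t=0,\dots,Bq-1$, write $t=kq+e$ with $0\le e<q$, put $\gamma=2^{-e-1}$, and perform in order
\begin{align*}
u&\leftarrow u+G_{2/3,\,1/2}(Z),\\
y&\leftarrow y+G_{k+1/4,\,\gamma}(u)+G_{k+3/4,\,-\gamma}(u),\\
u&\leftarrow u+G_{2/3,\,-1/2}(Z),\\
Z&\leftarrow4\big(Z+G_{2/3,\,-1}(Z)\big).
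\end{align*}
Each step takes $O(1)$ rounds. By induction, step $t$ starts with $u=\tilde\kappa$ and $Z=\sum_{t'\ge t}z_{\nu,t'}4^{t-t'}$. Indeed, this $Z$ is at most $1/3$ if $z_{\nu,t}=0$ and at least $1$ otherwise, so the gates with threshold $2/3$ read $z_{\nu,t}$ exactly. In the second line, $u$ is within $1/8$ of $\kappa+z_{\nu,t}/2$. Hence $y$ increases by $\gamma$ if $\kappa=k$ and $z_{\nu,t}=1$, and is unchanged otherwise. At the end, $y=\tau_{\nu B+\kappa}$. For arbitrary inputs, each of the at most $T$ steps changes $y$ by at most $1$.
\end{proof}

\section{Analysis of the Error Bounds for a Fixed Filter}\label{sec:proof}

\subsection{Frustrated Filters}
Variable-length coding of quantized coefficients is used for fully connected networks in \cite{Siegel2023}. The use of medians to remove the regions where digits cannot be extracted comes from \cite{LuShenYangZhang2021,Siegel2023}.

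\begin{proof}[Proof of Theorem \ref{thm:frustrated}, upper bound]
Let $\|f\|_{r,p}\le1$, let $n$ be large, and let $g$ be given by Lemma \ref{lem:quant}. Put $N=2^nn^{d-1}$ and $T=\lceil N^{1/3}\rceil$.

\emph{Step 1: tables.} Fix a level $\bm l$. Write each $m_{\bm l,\bm i,\bm\alpha}$ in a self-delimiting binary code of length $O(\log(2+|m_{\bm l,\bm i,\bm\alpha}|))$, and concatenate the codes cell by cell in lexicographic order. By \eqref{eq:bits}, the string has at most $M_{\bm l}=C2^{|\bm l|_1}(n-|\bm l|_1+1)$ bits. We pad it with zeros. Divide the cells into groups of $n$ consecutive cells, the last group possibly being smaller. The code of each group has at most $q_0=O(n^2)$ bits.

We form two tables. The first lists the position at which each group starts. It has $\lceil2^{|\bm l|_1}/n\rceil$ entries of $O(n)$ bits. The second has $\lceil M_{\bm l}/q_0\rceil$ entries, the $t$-th of which consists of the $2q_0$ bits starting at position $tq_0$. The code of a group that starts at position $a$ lies within entry $\lfloor a/q_0\rfloor$. The total number of bits in all tables is
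\begin{equation}\label{eq:total}
\sum_{|\bm l|_1\le n}O(M_{\bm l}+n^2)=O(N).
\end{equation}
At a dyadic point with $O(n)$ digits, \eqref{eq:g} can thus be evaluated exactly by one look-up in each first table, followed by one look-up in each second table. The computations before, between and after the look-ups take time polynomial in $n$. They are therefore performed by Boolean circuits of polynomial size \cite{PippengerFischer1979}. Such circuits are circuits in our sense, with NOT and AND given by $1-z$ and $\sigma(z+z'-1)$.

\emph{Step 2: digits of the input.} Let $\rho=2^{-C_1n}$, where the integer $C_1$ is chosen in Step 4, and fix a power of two $\beta\le1/(2d+1)$. For $\bm x\in\Omega$ and $0\le k\le2d$, define $\bm x^{(k)}$ by
\[
x_j^{(k)}=\min\big\{\rho\lfloor x_j/\rho+k\beta\rfloor,\ 1-\rho\big\}.
\]
Then $|\bm x^{(k)}-\bm x|_\infty\le\rho$. Call $k$ \emph{good} for $\bm x$ if every $x_j/\rho+k\beta$ has distance at least $\beta/4$ from $\mathbb Z$. Each coordinate excludes at most one $k$, so at least $d+1$ indices are good.

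Approximate $A^{-1}$ by a dyadic matrix with $O(n)$ digits. A circuit of size $O(n)$ then computes from $A\bm x$ a number $t$ within $\beta/8$ of $x_j/\rho+k\beta$. For good $k$, the two numbers have the same integer part, and $t$ has distance at least $\beta/8$ from $\mathbb Z$. With $\phi(u)=\sigma(u)-\sigma(u-1)$, the recursion
\[
z_i=\phi\big(8\beta^{-1}(t-2^i)\big),\qquad t\leftarrow t-2^iz_i,\qquad i=C_1n,\dots,1,0,
\]
therefore gives the binary digits of this integer part exactly. The analogous recursion applied to $2^q\tau+1/2$ recovers the digits of a $q$-bit table entry $\tau$. Conversely, circuits convert digits to numbers by Horner's rule.

\emph{Step 3: the program.} By Steps 1 and 2, there are circuits $\Psi_1,\Psi_2,\Psi_3$ of size at most $P=n^{O(1)}$ that do the following for every good $k$.
\begin{itemize}
\item From $A\bm x$, $\Psi_1$ computes the digits of $\bm x^{(k)}$ and its addresses $(\nu,\kappa)$ in the first tables.
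\item From these digits and the entries read, $\Psi_2$ computes the addresses in the second tables. It also passes on its inputs.
\item From the digits and all entries read, $\Psi_3$ computes $g(\bm x^{(k)})$.
\end{itemize}
Both $\Psi_2$ and $\Psi_3$ consist of $2d+1$ disjoint parts, one for each $k$. A fourth circuit, of constant size, computes the median of the $2d+1$ results. Enlarge $P$ so that $2^P$ bounds $1/\rho$, $T$ and $|A\bm x|_\infty$.

Implement the four circuits by Lemma \ref{lem:circuit} with $Q=10P$. Implement each stage of look-ups by running in parallel the programs of Lemma \ref{lem:table}, with a separate copy of each table for each $k$. By \eqref{eq:total}, the total width is $n^{O(1)}+O(N/T^2)=O(T)$. The number of rounds, including the movements between the stages, is also $O(T)$.

For every $\bm x\in\Omega$, the inputs of all four circuits are bounded by $2^{4P+3}\le2^Q$, because the look-ups return values in $[-T,T]$. For good $k$, the errors after $\Psi_1$, $\Psi_2$ and $\Psi_3$ are successively at most $2^{-Q}$, $2\cdot2^{P-Q}$ and $3\cdot2^{2P-Q}$. Here we use that the first two errors are below $1/8$, so that the look-ups are exact. The median of $2d+1$ numbers lies between the smallest and the largest of any $d+1$ of them. Hence the output $F$ satisfies
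\begin{equation}\label{eq:median}
|F(\bm x)-a|\le\max_{0\le k\le2d}|g(\bm x^{(k)})-a|+\rho\qquad\text{for all }\bm x\in\Omega,\ a\in\mathbb R.
\end{equation}
By Lemma \ref{lem:sim}, $F\in\mathcal H_L(\bm w)$ whenever $L\ge CT$.

\emph{Step 4: the error.} Let $p=\infty$. Then $f$ is Lipschitz, and $g$ is continuous on each half-open dyadic cube of side $2^{-n}$. The error bound of Lemma \ref{lem:quant} thus holds at every point of $[0,1)^d$. Taking $a=f(\bm x)$ in \eqref{eq:median} gives $|F-f|\le C2^{-rn}n^{d-1}+C\rho$.

Let $p<\infty$. On each of these cubes, $|g|$ and the Lipschitz constant of $g$ are at most $2^{C_0n}$, with $C_0$ independent of $C_1$. Outside a set of measure $C2^n\rho$, all $\bm x^{(k)}$ lie in the same cube as $\bm x$. Taking $a=g(\bm x)$ in \eqref{eq:median} gives
\[
\|F-g\|_{L_p(\Omega)}\le C2^{C_0n}\big(\rho+(2^n\rho)^{1/p}\big).
\]
In both cases a sufficiently large $C_1$ yields
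\[
\|f-F\|_{L_p(\Omega)}\le C2^{-rn}n^{d-1}=CN^{-r}n^{(r+1)(d-1)}.
\]
For large $L$, choose the largest $n$ with $CT\le L$. Then $N\asymp L^3$ and $n\asymp\log L$, which proves the bound. For bounded $L$, use $F=0$.
\end{proof}

The lower bound follows the translation argument of \cite{Siegel2023}.

\begin{proof}[Proof of Theorem \ref{thm:frustrated}, lower bound]
The signs of the functions computed by a ReLU architecture with $W$ parameters and $L$ layers form a class of VC dimension $O(WL\log W)$ \cite{BHLM2019}. If the filter weights are untied, $\mathcal H_L^{s,d}$ has $O(L^2)$ parameters. Its VC dimension is therefore at most an integer $V=O(L^3\log L)$. Put $N=64V$.

Fix $\psi\in C_c^\infty(0,1)$ with $\psi=1$ on $[1/3,2/3]$. For $\bm\tau\in\{\pm1\}^N$, let
\[
f_{\bm\tau}(\bm x)=c_0N^{-r}\sum_{k=0}^{N-1}\tau_k\psi(Nx_1-k)\prod_{j=2}^d\psi(x_j),
\]
where $c_0>0$ is independent of $N$ and ensures $\|f_{\bm\tau}\|_{r,p}\le1$. Suppose that for every $\bm\tau$ some $F\in\mathcal H_L^{s,d}$ satisfies $\|f_{\bm\tau}-F\|_{L_1(\Omega)}<c_03^{-d}N^{-r}/4$. By averaging, there is $\bm z\in[\frac1{3N},\frac2{3N}]\times[\frac13,\frac23]^{d-1}$ such that $\tau_kF(\bm z+k\bm e_1/N)>0$ for all but at most $N/4$ indices $k$.

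The class $\mathcal H_L^{s,d}$ is invariant under translations. Its sign patterns on the points $k\bm e_1/N$ therefore come within Hamming distance $N/4$ of every $\bm\tau$. By Hoeffding's inequality, there are at least $e^{N/8}=e^{8V}$ such patterns. By Sauer's lemma, there are at most $(64e)^V<e^{8V}$. This contradiction proves the bound, since $\|\cdot\|_{L_1(\Omega)}\le\|\cdot\|_{L_p(\Omega)}$.
\end{proof}

\subsection{Balanced Filters}

\begin{proof}[Proof of Theorem \ref{thm:balanced}(a) and (b)]
We prove (b) in the uniform norm and without using the boundary condition. Applying this to polynomials gives (a).

Let $r\ge4d^2+4$ and $\|f\|_{r,p}\le1$. Apply a higher order reflection and a smooth cut-off in each variable. This extends $f$ to a $3$-periodic function whose derivatives of order $|\bm\alpha|_\infty\le r$ have $L_1$ norm at most $C$ on a period. Its Fourier coefficients satisfy $|\hat f(\bm\xi)|\le C\langle\bm\xi\rangle^{-r}$, where $\langle\bm\xi\rangle=\prod_i\max(1,|\xi_i|)$. Enumerate $\mathbb Z^d$ as $\bm\xi_1,\bm\xi_2,\dots$ with $\langle\bm\xi_j\rangle$ nondecreasing. At least $j$ points satisfy $\langle\bm\xi\rangle\le j$, and $\sum_{\bm\xi}\langle\bm\xi\rangle^{-\lambda}<\infty$ for $\lambda=r/(r-1/2)$. It follows that
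\begin{equation}\label{eq:fourier}
|\bm\xi_j|_\infty\le j,\qquad|\hat f(\bm\xi_j)|\le Cj^{1/2-r}.
\end{equation}

We give each of the first $T$ frequencies its own system of coordinates. Let $\bm y=A\bm x$ and $Y(t)=\sum_{i=1}^dy_it^{i-1}$, and compute $Y(1),\dots,Y(dT)$ by Lemma \ref{lem:horner}. The $j$-th block of $d$ values is bounded by $Cj^{d-1}$. In $O(1+\log T)$ rounds, divide it by a power of two of order $j^{d-1}$ to obtain $\bm z_j\in[-1,1]^d$. The Lagrange polynomials of $d$ consecutive integers in $[1,dj]$ have coefficients $O(j^{d-1})$. Hence $\bm y$, and with it $\bm x$, is a linear function of $\bm z_j$ with coefficients $O(j^{2d-2})$. By \eqref{eq:fourier}, there is $\bm\zeta_j\in\mathbb R^d$ such that
\[
\tfrac{2\pi}3\,\bm\xi_j\cdot\bm x=\bm\zeta_j\cdot\bm z_j,\qquad|\bm\zeta_j|_\infty\le\Lambda_j:=Cj^{2d-1}.
\]

Let $W_j=\lceil T/j^2\rceil$, so that $\sum_{j\le T}W_j=O(T)$. Spread out the blocks, and run the programs of Lemma \ref{lem:wave} with parameters $\bm\zeta_j,\Lambda_j,W_j,T$ in parallel. The whole program is plain and has $O(T)$ rounds. Multiply the $j$-th approximate wave by $\hat f(\bm\xi_j)$, sum over $j\le T$, and take the real part. The resulting linear combination $F$ of registers satisfies
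\begin{align*}
\|f-F\|_{L_\infty(\Omega)}
&\le C\sum_{j\le T}j^{1/2-r}\,j^{2d(2d-1)}\,\frac{j^4}{T^4}+C\sum_{j>T}j^{1/2-r}\\
&\le CT^{-4}\sum_{j\ge1}j^{1/2-2d}+CT^{3/2-r}\le CT^{-4}.
\end{align*}
Lemma \ref{lem:sim} with $T\asymp L$ gives the claim for large $L$, and $F=0$ covers the remaining $L$.

If $d=1$ and $r\ge2$, regard $f$ as a function of $y=Ax\in[a,b]$. Up to a constant, $f=g_+-g_-$, where
\[
g_\pm'(y)=\sigma(\pm f'(a))+\int_a^y\big(1+\sigma(\pm f''(t))\big)\,dt\le C.
\]
Apply Lemma \ref{lem:convex} with $W=T$ to $g_+$ and $g_-$, and then use Lemma \ref{lem:sim}.
\end{proof}

Counting linear pieces on lines is a standard source of lower bounds (cf.~\cite{Yarotsky2017}). For a balanced filter, the count is only quadratic in $L$ for an open cone of directions.

\begin{proof}[Proof of Theorem \ref{thm:balanced}(c)]
Let $\epsilon,\eta$ be as in \eqref{eq:balanced}, and let $\bm v$ be a unit vector with $\eta^iv_i>0$ for all $i$. We claim that $\epsilon^\ell\eta^ih_{\ell,i}(\bm x+t\bm v)$ is nondecreasing in $t$. This holds for $\ell=0$. If $z_{\ell,i}$ denotes the preactivation of $h_{\ell,i}$, then
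\[
\epsilon^\ell\eta^iz_{\ell,i}=\sum_k(\epsilon\eta^kw_k)\,\epsilon^{\ell-1}\eta^{i-k}h_{\ell-1,i-k}+\text{const}.
\]
Since $\sigma$ is nondecreasing, the claim follows by induction. In particular, every preactivation is monotone on such a line, so each neuron creates at most one new breakpoint. Every $F\in\mathcal H_L(\bm w)$ therefore has at most $n_L=\sum_{\ell\le L}(d+\ell s)=O(L^2)$ breakpoints on each line parallel to $\bm v$.

A nonzero $f\in K_p^2(\Omega)$ is not affine, and the admissible directions form an open cone. We can thus fix $\bm v$ and a compact set $\Omega'$ in the interior of $\Omega$ such that $2a:=\int_{\Omega'}|\partial_{\bm v}^2f|>0$. Write
\[
\nabla_t^2F(\bm x)=F(\bm x+2t\bm v)-2F(\bm x+t\bm v)+F(\bm x).
\]
By Fubini's theorem, the set $X=\{\bm x\in\Omega':\nabla_t^2F(\bm x)\ne0\}$ has measure at most $Ctn_L$. Take $t=\delta/n_L$. By absolute continuity of the integral, we can choose $\delta>0$, independent of $L$ and $F$, such that $\int_X|\partial_{\bm v}^2f|\le a/2$. For large $L$, we also have $\|t^{-2}\nabla_t^2f-\partial_{\bm v}^2f\|_{L_1(\Omega')}\le a/2$. Consequently,
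\[
4\|f-F\|_{L_1(\Omega)}\ge\int_{\Omega'\setminus X}|\nabla_t^2(f-F)|=\int_{\Omega'\setminus X}|\nabla_t^2f|\ge at^2=a\delta^2n_L^{-2}.
\]
Since $n_L=O(L^2)$, the assertion follows.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
For a CNN that repeats one connected filter, the signs of the taps decide whether approximation rates of arbitrarily high order are possible. A frustrated filter attains the exponent $3r$, which is optimal even among CNNs with trained filters. A balanced filter has saturation order exactly four. The constructions rely on position-dependent biases, and Theorem \ref{thm:frustrated} stores of order $L$ bits in a single bias. Like other results based on bit extraction, it therefore concerns depth and not the number of bits that describe the network (cf.~\cite{MaoXu2026}).

Two questions remain open here. The powers of $\log L$ in Theorem \ref{thm:frustrated} do not match. For balanced filters with $d\ge2$, we have not determined the rate when $r<4d^2+4$. This threshold comes from the conditioning of the coordinates $\bm z_j$, and we do not know whether it can be made independent of the dimension.

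\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:quant}.}
\begin{proof}
Let $\Pi_l$ be the $L_2$ projection onto piecewise polynomials of degree less than $r$ on the $2^l$ dyadic intervals of $[0,1]$. Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. The $\Pi_l$ are uniformly bounded on $L_p$, and Taylor's formula gives $\|\Delta_lu\|_{L_p}\le C2^{-rl}\|u^{(r)}\|_{L_p}$ for $l\ge1$. Applying these bounds in each variable to $\Delta_{\bm l}=\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}$ yields
\[
\|\Delta_{\bm l}f\|_{L_p(\Omega)}\le C2^{-r|\bm l|_1}.
\]
Thus $f=\sum_{\bm l}\Delta_{\bm l}f$ with absolute convergence in $L_p$, and the terms with $|\bm l|_1>n$ contribute at most $C2^{-rn}n^{d-1}$.

On cell $\bm i$, write $\Delta_{\bm l}f=\sum_{|\bm\alpha|_\infty<r}v_{\bm l,\bm i,\bm\alpha}(2^{\bm l}\odot\bm x-\bm i)^{\bm\alpha}$. By equivalence of norms on polynomials of bounded degree,
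\[
\sum_{\bm i,\bm\alpha}|v_{\bm l,\bm i,\bm\alpha}|\le C2^{|\bm l|_1}\|\Delta_{\bm l}f\|_{L_1(\Omega)}\le C2^{(1-r)|\bm l|_1}.
\]
Let $m_{\bm l,\bm i,\bm\alpha}$ be $2^{(r+1)n-|\bm l|_1}v_{\bm l,\bm i,\bm\alpha}$ rounded toward zero. The total rounding error is pointwise at most
\[
r^d\sum_{|\bm l|_1\le n}2^{|\bm l|_1-(r+1)n}\le C2^{-rn}n^{d-1}.
\]
Level $\bm l$ has $r^d2^{|\bm l|_1}$ integers, whose mean absolute value is at most $C2^{(r+1)(n-|\bm l|_1)}$. This implies $|m_{\bm l,\bm i,\bm\alpha}|\le2^{Cn}$, and \eqref{eq:bits} follows from Jensen's inequality.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:convex}.}
\begin{proof}
Let $J=WT$, and let $\mu\in[R/J,2R/J)$ be a power of two. Then $g'=\sum_{k=1}^J\gamma_k$, where the functions $\gamma_k=\min\{\mu,\sigma(g'-(k-1)\mu)\}$ are nondecreasing. Put
\[
t_k=b-\frac1\mu\int_a^b\gamma_k\in[a,b],\qquad\tilde g(t)=g(a)+\mu\sum_{k=1}^J\sigma(t-t_k).
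\]
Lemma \ref{lem:sum} computes the sum, and multiplication by $\mu$ takes $|\log_2\mu|=O(T+\log R)$ rounds.

We have $g-\tilde g=\sum_ke_k$, where $e_k(t)=\int_a^t\gamma_k-\mu\sigma(t-t_k)$. If $\gamma_k(t)=0$, then $t\le t_k$ and $e_k(t)=0$. If $\gamma_k(t)=\mu$, then $\int_a^t\gamma_k=\mu(t-t_k)$, and again $e_k(t)=0$. So $e_k$ vanishes outside the interval $I_k=\{0<\gamma_k<\mu\}$. These intervals are disjoint, and $|I_k|\le\mu$ because $g'(t)-t$ is nondecreasing. Since $e_k(a)=0$ and $|e_k'|\le\mu$ almost everywhere, we obtain $|g-\tilde g|\le\mu^2\le4R^2J^{-2}$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:circuit}.}
\begin{proof}
Suppose first that $u\mapsto-u$ is allowed in local rounds. Adjacent registers can then be exchanged:
\[
(u,v)\to(u+v,v)\to(u+v,-v)\to(u+v,u)\to(u+v,-u)\to(v,-u)\to(v,u).
\]
Keep the quantities already computed in consecutive registers. To append a new one, bring its operands to the right end by $O(P)$ exchanges and compute it there in $O(1)$ rounds. Finally, sort the outputs and erase the other quantities. This ideal program has width $O(P)$ and $T_0=O(P^2)$ rounds. Each round at most doubles a bound $B\ge1$ on the registers, so all values are at most $2^{Q+T_0}$ in absolute value.

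Put $\varepsilon=2^{-2Q-2T_0}$, and choose a positive dyadic number $\omega$ with $O(Q+T_0)$ binary digits such that $|\theta\omega-1|\le\varepsilon$. Replace each negation by $u\mapsto-\theta\omega u$. To implement this map, give each register an adjacent scratch register. A transfer round then becomes $O(1)$ rounds, and multiplication by $\omega$ takes $O(Q+T_0)$ doublings, additions and halvings by Horner's rule. In total there are $O(T_0(Q+T_0))=O(Q^4)$ rounds.

If $e_t$ is the largest error after $t$ ideal rounds, then $e_0=0$ and $e_{t+1}\le2e_t+\varepsilon2^{Q+T_0}$. Hence $e_{T_0}\le\varepsilon2^{Q+2T_0}=2^{-Q}$.
\end{proof}

\end{document}
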